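# A Logarithmic Limit on Zero-Order and Uncoupled Holders for SISO Plants with Sporadic Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stabilization of an unstable single-input single-output linear plant from sporadic measurements is studied for the architecture of Merco, Ferrante, Sanfelice, and Pisu, in which a scalar holding device feeds a linear time-invariant controller. The controller may have any order, but one design must work for every positive minimum transmission interval. Let $\mu$ be the optimal norm in the classical small-gain test, $\Lambda$ the sum of the moduli of the unstable poles and zeros, and $p>0$ the largest real part of a pole. If $\mu/\Lambda$ is large and the holder is not driven by the controller state, the best maximum transmission interval is shown to lie between $(2-o(1))\ln(\mu/\Lambda)/\mu$ and $(4+o(1))\ln(\mu/p)/\mu$. A zero-order holder reaches the lower value. In this regime the matrix inequalities of those authors certify only $O(1/\mu)$, and going further requires a controller or holder pole with real part at least $\mu/5$. A holder driven by the controller state tolerates any interval below $\pi/(4\Lambda)$, so its advantage can be exponential in the plant order. For plants without a zero at the origin, the limit disappears when the minimum interval is known.

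## I. Introduction

### A. Background

When measurements arrive at irregular times, a basic figure of merit is the maximum allowable transmission interval (MATI) $T_2$; see the survey [2]. The simplest scheme passes the samples through a zero-order holder (ZOH) to a continuous-time controller. If $\Theta$ is the complementary sensitivity of the analog loop, a small-gain argument gives stability when $T_2\|s\Theta\|_\infty<\pi/2$ [3], [4]. The best interval obtainable in this way is $\pi/(2\mu)$, with $\mu=\inf\|s\Theta\|_\infty$. Like the Lyapunov conditions in [5], this test does not involve the minimum interval $T_1$.

A second line of work replaces the ZOH with an intersample predictor [6]–[8]. Merco, Ferrante, Sanfelice, and Pisu [1] co-design the controller and a holder $\dot{\hat y}=H\hat y+Ex_c$, which is driven by the controller state $x_c$. Their conditions are also independent of $T_1$. In their example, the loop diverges when the holder is exchanged for a ZOH, and the computed holder becomes unstable as $T_2$ grows. The controller is not redesigned for the ZOH, however. It is therefore left open how much co-design gains, whether the coupling $E$ is needed, and whether unstable dynamics can be necessary.

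These questions call for bounds that hold for every controller. Synthesis conditions such as [9], [10] concern other controller classes and supply no such bound for this one. The closest impossibility results concern constant unknown delays [11], [12] and clock offsets [13]. For a nearly cancelling real pole and zero, the delay margin bounds of [11] are of order $1/\mu$, which suggests that the small-gain test has the right order. They do not carry over to sampling, because a controller can shape the signal between samples [14], [15]. We show that the order $1/\mu$ is in fact wrong, by a logarithmic factor.

### B. Contribution

We consider unstable single-input single-output (SISO) plants and, except in the last item, designs that work for every $T_1>0$. Call a holder *uncoupled* if $E=0$. With $\mu$, $\Lambda$, and $p$ as in the abstract, and $\mu/\Lambda$ large, the results are as follows.

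- No uncoupled holder, with a controller of any order, has a MATI above $(4+o(1))\ln(\mu/p)/\mu$.
- A ZOH with a suitable controller reaches $(2-o(1))\ln(\mu/\Lambda)/\mu$. The two bounds are asymptotically within a factor of two whenever $\ln(\Lambda/p)=o(\ln(\mu/p))$.
- An uncoupled design that exceeds $1/\mu$ by more than an absolute factor has a pole with real part at least $\mu/5$. The conditions of [1] cannot certify such a design.
- With $E$ free, a plant-order design tolerates any interval below $\pi/(4\Lambda)$. The simulation-based comparison in [1] thus becomes an unbounded gap over the best uncoupled design.
- If $T_1$ is known and the plant has no zero at the origin, a ZOH also tolerates these intervals. The conservatism noted in [1, Remark 4] is therefore unbounded for the ZOH.

To our knowledge, neither the upper bound nor the logarithmic improvement is known. Several ingredients are borrowed. We use the extremal norm of Rota and Strang [16], averaging over random sampling as in [17], and Tannenbaum's conformal treatment of gain margins [18]. Lemma 1 is inspired by the superstability of the exponential equation [19]. The coupled design is a predictor of the type in [6], and the last item adapts the zero relocation idea of [14], [15].

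Section II states the problem and the main result. Section III derives necessary conditions, and Section IV gives the constructions. Section V contains two examples.

### C. Notation

The open right half-plane is $\mathbb C_+$, and $\|\cdot\|_\infty$ is the supremum norm on it. A rational function is *stable* if it is proper and has no pole in $\overline{\mathbb C}_+$. Poles and zeros in $\overline{\mathbb C}_+$ are called *unstable*. They are always counted with multiplicity, and "vanishes at" includes multiplicity. Transfer functions act on signals from zero initial state, and $\|\cdot\|_2$ is the $\mathcal L_2$ norm. We write $\operatorname{He}(A)=A+A^\top$ and use $\bullet$ for symmetric blocks. The symbol $C_\varepsilon$ denotes constants that depend on $\varepsilon$ only.

## II. Problem Statement and Solution Outline

### A. System Description

The plant is a minimal SISO system
$$\dot x_p=A_px_p+B_pu,\qquad y=C_px_p, \tag{1}$$
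with transfer function $P$, order $n_p$, and relative degree $r$. We assume throughout that the largest real part $p$ of its poles is positive. The output is measured at times satisfying
$$0\le t_1\le T_2,\qquad T_1\le t_{k+1}-t_k\le T_2. \tag{2}$$
A *design* consists of a controller of any finite order and a scalar holder, as in [1]:
$$\begin{aligned}\dot x_c&=A_cx_c+B_c\hat y, & u&=C_cx_c+D_c\hat y,\\ \dot{\hat y}&=H\hat y+Ex_c\quad(t\ne t_k), & \hat y(t_k^+)&=y(t_k).\end{aligned}\tag{3}$$
It is *uncoupled* if $E=0$, and a *ZOH design* if also $H=0$.

**Definition 1.** A design is *$T_2$-admissible* if, for every $T_1\in(0,T_2]$, the loop (1), (3) is globally exponentially stable (GES), uniformly over the sequences (2). The stability constants may depend on $T_1$.

Every design certified by the conditions of [1] is admissible [1, Theorem 1]. We omit disturbances. Our impossibility results hold a fortiori when an $\mathcal L_2$ gain is also prescribed.

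**Problem 1.** Estimate the suprema $T_{\rm zoh}\le T_{\rm unc}\le T_{\rm co}$ of the values $T_2$ for which an admissible design exists among, respectively, ZOH designs, uncoupled designs, and all designs.

### B. Outline of the Solution

Let $\Lambda_p$ be the sum of the moduli of the unstable poles, and let $\Lambda$ be the same sum over the unstable poles and zeros. Let $\mathcal T$ be the set of stable, strictly proper, real rational functions $\Theta$ such that $1-\Theta$ vanishes at the unstable poles and $\Theta$ vanishes at the unstable zeros. Define
$$\mu:=\inf_{\Theta\in\mathcal T}\|s\Theta\|_\infty. \tag{4}$$
The ratio $\mu/\Lambda$ is large, for instance, when an unstable zero is close to an unstable pole.

**Theorem 1.** *For every plant (1) with $p>0$, the following hold.*

*(i) $T_{\rm co}\ge\pi/(4\Lambda_p)$, and controllers of order $n_p$ suffice for this bound.*

*(ii) For every $\varepsilon\in(0,1)$ there is $C_\varepsilon$, independent of the plant, such that $\mu\ge C_\varepsilon\Lambda$ implies*
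$$(2-\varepsilon)\frac{\ln(\mu/\Lambda)}{\mu}\le T_{\rm zoh}\le T_{\rm unc}\le(4+\varepsilon)\frac{\ln(\mu/p)}{\mu}. \tag{5}$$

The upper bound combines two facts. An uncoupled design whose fastest intersample growth rate is $a$ must satisfy $\mu\lesssim4a+O(1/T_2)$. On the other hand, a fast mode can coexist with the slower unstable plant mode only if $aT_2\lesssim\ln(1/(pT_2))$. The lower bound comes from placing a pole near $\mu/2$ in the loop on purpose.

### C. Hybrid Modeling

As in [1], let $\bar x=(x_p,x_c)$ and $\eta=y-\hat y$. At each transmission, $\eta$ is reset to zero and $\bar x$ is unchanged. In between, $x=(\bar x,\eta)$ obeys $\dot x=\mathcal Ax$, where
$$\mathcal A=\begin{bmatrix}\mathbb A&\mathbb B\\ \mathbb J&\mathbb H\end{bmatrix},\qquad \mathbb A=\begin{bmatrix}A_p+B_pD_cC_p&B_pC_c\\B_cC_p&A_c\end{bmatrix},\qquad \mathbb B=-\begin{bmatrix}B_pD_c\\B_c\end{bmatrix},$$
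$$\mathbb J=\begin{bmatrix}C_pA_p+C_pB_pD_cC_p-HC_p&\ C_pB_pC_c-E\end{bmatrix},\qquad \mathbb H=H-C_pB_pD_c.$$
(The definition of $\mathbb H$ in [1] is printed with the opposite sign; Theorem 2 of [1] uses the sign above.) Write
$$e^{\mathcal At}=\begin{bmatrix}M(t)&v(t)\\w(t)&G(t)\end{bmatrix}$$
with $G$ scalar. Over a transmission interval of length $h$, the state $\bar x$ is multiplied by $M(h)$. Define
$$F(s)=\mathbb H+\mathbb J(sI-\mathbb A)^{-1}\mathbb B,\qquad W(s)=s-F(s)=\frac{\det(sI-\mathcal A)}{\det(sI-\mathbb A)}. \tag{6}$$
The Laplace transform of $G$ is $1/W$.

Let $a$ be the largest real part of an eigenvalue of $\mathcal A$. Between transmissions the controller receives nothing from the plant, so every plant pole is an eigenvalue of $\mathcal A$ and $a\ge p$. If $E=0$, the other eigenvalues are $H$ and those of $A_c$. In that case, with $K$ the transfer function of the controller,
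$$W=(s-H)S,\qquad S=\frac1{1-PK}=\frac{\det(sI-A_p)\det(sI-A_c)}{\det(sI-\mathbb A)}. \tag{7}$$
If $\mathbb A$ has no eigenvalue in $\mathbb C_+$, then $S$ is analytic there, $S$ vanishes at the plant poles in $\mathbb C_+$, and $1-S$ vanishes at the plant zeros in $\mathbb C_+$. This last constraint is the one that the coupling $E$ removes.

## III. Stability Analysis

### A. Necessary Conditions

The first result bounds the intersample behavior of an admissible design, with constants that do not depend on its order.

**Lemma 1.** *Let a design be $T$-admissible, and let $b:=a+4/T$. Then:*

*(i) $|G(t)|\le6e^{bt}$ for all $t\ge0$;*

*(ii) $e^{a\tau}\le e^{p\tau}+\dfrac{4}{p(T-\tau)}$ for all $\tau\in(0,T)$;*

*(iii) for every probability measure $\mathfrak m$ on $(0,T]$ and every $s\in\mathbb C_+$, the matrix $\int e^{-sh}M(h)\,d\mathfrak m(h)$ has spectral radius less than one;*

*(iv) $\mathbb A$ has no eigenvalue in $\mathbb C_+$.*

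*Proof.* **Preliminary step.** Fix $T_1\in(0,T]$. For a complex vector $\xi$, let $\|\xi\|$ be the supremum of $|M(h_k)\cdots M(h_1)\xi|$ over $k\ge0$ and $h_i\in[T_1,T]$. By admissibility this is a norm, and $\|M(h)\|\le1$ for $h\in[T_1,T]$. Rows are measured in the dual norm. The group property of $e^{\mathcal At}$ gives $v(t)w(\tau)=M(t+\tau)-M(t)M(\tau)$. The left side has rank at most one, so
$$\|v(t)\|\,\|w(\tau)\|\le2\qquad\text{if }t,\tau\ge T_1\text{ and }t+\tau\le T. \tag{8}$$
In each step below, $T_1$ is taken as small as needed.

**Proof of (i).** Fix $h\in(0,T/2]$ and evaluate $M,v,w,G$ at $h$. We claim that $|G|\le e^{ah}+3$. This is clear if $|G|\le4$. Otherwise $|\lambda|>3$ on the disk $|\lambda-G|\le1$, and (8) gives $|w(\lambda I-M)^{-1}v|\le2/(|\lambda|-1)<1$ there. By Rouché's theorem, $\lambda-G-w(\lambda I-M)^{-1}v$ has a zero in this disk. That zero is an eigenvalue of $e^{\mathcal Ah}$, so $|G|-1\le e^{ah}$, and the claim follows.

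If $v=0$ or $w=0$, then $G(jh)=G(h)^j$. Otherwise, rescale the norm so that $\|v\|=\|w\|\le\sqrt2$. In the norm $\max\{\|\bar x\|,|\eta|\}$ we then have $\|e^{\mathcal Ah}\|\le e^{ah}+3+\sqrt2\le6e^{ah}$. In both cases $|G(jh)|\le6^je^{ajh}$. Taking $j=\lceil2t/T\rceil$ and $h=t/j$ proves (i), since $2\ln6<4$.

**Proof of (ii).** Let $\lambda$ be an eigenvalue of $\mathcal A$ with $\operatorname{Re}\lambda\ge p$. Its eigenvector has a nonzero last entry, since otherwise $e^{\lambda T}$ would be an eigenvalue of $M(T)$. Write the eigenvector as $(\xi,1)$ and let $t=T-\tau$. From $M(t)\xi+v(t)=e^{\lambda t}\xi$ we get $pt\|\xi\|\le\|v(t)\|$. From $w(\tau)\xi+G(\tau)=e^{\lambda\tau}$ and (8) we then get
$$|G(\tau)-e^{\lambda\tau}|\le\frac{2}{p(T-\tau)}.$$
Apply this to one eigenvalue with real part $a$ and to one with real part $p$.

**Proof of (iii) and (iv).** The integral over $[T_1,T]$ has norm, and hence spectral radius, at most $\int e^{-h\operatorname{Re}s}d\mathfrak m<1$. This bound does not depend on $T_1$, so (iii) follows by letting $T_1\to0$. Item (iv) holds because $M(h)=I+h\mathbb A+O(h^2)$ has spectral radius at most one for all small $h$. ∎

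We now apply item (iii) to Poisson sampling of rate $\nu$ with a timeout at $T$. For $\nu>b$ and $s\in\mathbb C_+$, let
$$\varrho_\nu(s):=\sum_{j\ge1}e^{-j\nu T}\Big(e^{-sjT}G(jT)-\nu\int_0^{jT}e^{-st}G(t)\,dt\Big). \tag{9}$$
The series converges uniformly in $s$ by Lemma 1(i).

**Proposition 1.** *If a design is $T$-admissible, then for all $\nu>b$ and $s\in\mathbb C_+$,*
$$(1+\varrho_\nu(s))\,W(s)+\frac{\nu}{1-e^{-\nu T}}\ne0. \tag{10}$$

*Proof.* By Lemma 1(iv), $W$ is analytic on $\mathbb C_+$. It vanishes at the eigenvalues of $\mathcal A$ in $\mathbb C_+$, so (10) holds at those points. For any other $s$, let $X=sI-\mathcal A$. Let $\mathfrak m$ have density $\nu e^{-\nu h}$ on $(0,T)$ and mass $e^{-\nu T}$ at $T$. Direct integration gives
$$N:=I-\int e^{-Xh}d\mathfrak m(h)=X(\nu I+X)^{-1}\big(I-e^{-(\nu I+X)T}\big).$$
Since $\nu>a$, this matrix is invertible and
$$N^{-1}=(I+\nu X^{-1})\sum_{j\ge0}e^{-j\nu T}e^{-XjT}.$$
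Now use $X^{-1}e^{-XjT}=X^{-1}-\int_0^{jT}e^{-Xt}dt$. The last diagonal entry of $N^{-1}$ is then
$$1+\varrho_\nu(s)+\frac{\nu}{(1-e^{-\nu T})W(s)}.$$
By Cramer's rule, the same entry equals $\det\big(I-\int e^{-sh}M(h)\,d\mathfrak m\big)/\det N$. This is nonzero by Lemma 1(iii). ∎

Up to the small term $\varrho_\nu$, condition (10) says that the loop gain $1/W$ has an infinite upward gain margin, starting from a gain close to $a+O(1/T)$. Combining it with the interpolation constraints in (7) gives the next theorem, which is proved in Appendix B.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is $C_\varepsilon$ such that, for every plant (1) with $p>0$, every $T_2$-admissible uncoupled design satisfies*
$$\mu\le(4+\varepsilon)\,a+C_\varepsilon\Big(\frac1{T_2}+\Lambda\Big). \tag{11}$$

*Proof of the upper bound in (5).* Let $x=\mu/p$, so that $x\ge\mu/\Lambda$, and let $T=(4+\varepsilon)(\ln x)/\mu$. Suppose that $T_{\rm unc}>T$. Then some uncoupled design is $T$-admissible. For large $x$ we have $1/x\le pT\le1$. Put $\varepsilon'=\varepsilon/10$. Lemma 1(ii) with $\tau=(1-\varepsilon')T$ gives
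$$(1-\varepsilon')\,aT\le\ln(7x/\varepsilon').$$
Insert this in (11), written for $\varepsilon'$, and divide by $\mu$:
$$1\le\frac{4+\varepsilon'}{(1-\varepsilon')(4+\varepsilon)}\cdot\frac{\ln(7x/\varepsilon')}{\ln x}+C_{\varepsilon'}\Big(\frac1{\ln x}+\frac\Lambda\mu\Big).$$
The first fraction is less than one. The inequality therefore fails once $\mu/\Lambda$ exceeds a constant that depends only on $\varepsilon$. ∎

### B. Limits of the Quadratic Conditions

For a scalar output, the conditions in [1, Proposition 1] hold for some $\mathcal L_2$ gain if and only if there exist $P_1,R\succ0$ and $c,\delta>0$ such that, for $\tau\in\{0,T_2\}$,
$$\begin{bmatrix}\operatorname{He}(P_1\mathbb A)+R&P_1\mathbb B\\\bullet&-c\end{bmatrix}\prec0,\qquad\begin{bmatrix}(2\mathbb H-\delta)e^{\delta\tau}+c&\mathbb Je^{\delta\tau}\\\bullet&-R\end{bmatrix}\prec0. \tag{12}$$
Indeed, those conditions are the nonstrict form of (12) with four changes:

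- The terms $\mathbb J$ and $2\mathbb H-\delta$ are multiplied by a scalar $P_2>0$.
- The weight $R$ is strictly larger in the first inequality, and $c$ is strictly larger in the second.
- A positive semidefinite output term is added to the first inequality.
- Both matrices are bordered by disturbance columns with diagonal blocks $-\gamma_iI$.

Deleting the borders and the output term, averaging the weights, and dividing by $P_2$ gives (12). Conversely, strictness in (12) leaves room to split the weights, scaling absorbs the output term, and large $\gamma_i$ absorb the borders.

**Proposition 2.** *For given $\delta>0$, (12) is feasible if and only if $\mathbb A$ is Hurwitz and*
$$\|F-\mathbb H\|_\infty<\frac{\delta-2\mathbb H}{2\cosh(\delta T_2/2)}. \tag{13}$$
*In that case $a\le p+2/T_2$.*

*Proof.* Let $\rho=\mathbb JR^{-1}\mathbb J^\top$ and $\vartheta=e^{\delta T_2}$. The second inequality in (12) says that $c+\rho$ and $c/\vartheta+\rho\vartheta$ are both less than $\delta-2\mathbb H$. Adding these and using the arithmetic–geometric mean inequality shows that $\sqrt{c\rho}$ is less than the right side of (13). The first inequality makes $\mathbb A$ Hurwitz and gives $\|F-\mathbb H\|_\infty^2\le c\rho$.

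Conversely, (13) allows us to pick $\rho_0$ with $\|F-\mathbb H\|_\infty<\sqrt\vartheta\rho_0$ and $(1+\vartheta)\rho_0<\delta-2\mathbb H$. Take $c=\vartheta\rho_0$ and $R=\mathbb J^\top\mathbb J/\rho_0+\sigma I$ with $\sigma>0$ small. The second inequality then holds, and the bounded real lemma supplies $P_1$.

Finally, an eigenvalue $\lambda\in\mathbb C_+$ of $\mathcal A$ satisfies $\lambda=F(\lambda)$. It therefore lies in the disk with center $\mathbb H$ whose radius is the right side of (13). Note that $\delta/(2\cosh(\delta T_2/2))\le1/T_2$. If $\mathbb H\ge0$, the radius is at most $1/T_2$, and the disk contains a point with real part $p$. If $\mathbb H<0$, the disk lies in $\operatorname{Re}s\le1/T_2$. Either way, $a\le p+2/T_2$. ∎

**Corollary 1.** *There is an absolute constant $C$ such that the following hold whenever $\mu\ge C\Lambda$ and $T_2\ge C/\mu$.*

*(i) In every $T_2$-admissible uncoupled design, $H$ or an eigenvalue of $A_c$ has real part at least $\mu/5$.*

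*(ii) The conditions in [1, Proposition 1] are infeasible with $E=0$, for every controller order and every $\mathcal L_2$ gain.*

*Proof.* For $C$ large, (11) with $\varepsilon=1/2$ gives $a\ge\mu/5$, which exceeds the real part of every plant pole. This proves (i). A design as in (ii) would be admissible and, by Proposition 2, would have $a\le3\mu/C$. This contradicts (i) when $C>15$. ∎

## IV. Controller Design

Given a transmission sequence starting at time $0$, let $\Delta$ be the integrator that is reset at each transmission:
$$(\Delta\varphi)(t)=\int_{t_k}^t\varphi(\tau)\,d\tau,\qquad t\in[t_k,t_{k+1}).$$
The loop can be written as $\eta=\Delta(F\eta+d)$, where $d$ is the free response of $\mathbb A$. Lemma 3 in Appendix A shows that a uniform $\mathcal L_2$ bound for this equation implies admissibility.

### A. A Coupled Holder

*Proof of Theorem 1(i).* Let $\Pi$ be given by Lemma 2(i) for the list of unstable poles. Choose $K_s$ such that $A_p+B_pK_s$ is Hurwitz. By observability, choose $L$ such that $\det(sI-A_p)/\det(sI-A_p+LC_p)=\Pi$. Set
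$$A_c=A_p+B_pK_s-LC_p,\quad B_c=L,\quad C_c=K_s,\quad D_c=0,\quad H=C_pL,\quad E=C_pA_c. \tag{14}$$
The matrix $\mathbb A$ is Hurwitz, with the eigenvalues of $A_p+B_pK_s$ and $A_p-LC_p$. Between transmissions, $\hat y-C_px_c$ is constant. Hence the eigenvalues of $\mathcal A$ are $0$ and those of $A_p$ and $A_p+B_pK_s$. By (6), $W=s\Pi$ and $F=s(1-\Pi)$. Thus $\|F\|_\infty$ exceeds $2\Lambda_p$ by as little as we like, and Lemma 3 applies for any $T_2<\pi/(4\Lambda_p)$. ∎

**Remark 1.** For this design $|\mathbb H|\le\|F\|_\infty$, so (13) holds with $\delta=2/T_2$ whenever $T_2\le1/(9\Lambda_p)$. The conditions of [1] therefore certify this interval for a large enough $\mathcal L_2$ gain, wherever the zeros are.

### B. A Zero-Order Holder beyond the Small-Gain Bound

The idea is to make $F$ equal to a large positive constant $\alpha$ times one minus a slow passive system. The unstable dynamics $\dot\eta=\alpha\eta+\cdots$, together with the resets, then act on slow signals almost like a passive element. This remains true until $e^{\alpha T_2}$ becomes comparable to $\alpha/\Lambda$.

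*Proof of the lower bound in (5).* Fix $\varepsilon\in(0,1/4]$ and let $\mu/\Lambda$ be large in terms of $\varepsilon$. Define
$$\alpha=\frac{(1+4\varepsilon)\mu}{2},\qquad\kappa=\frac{12\Lambda}{\varepsilon},\qquad T=\frac1\alpha\ln\frac{\alpha}{10\kappa}.$$
Then
$$T\ge\frac{2}{1+4\varepsilon}\cdot\frac{\ln(\mu/\Lambda)-\ln(240/\varepsilon)}{\mu}.$$
Since $\varepsilon$ is arbitrary, it suffices to construct a $T$-admissible ZOH design.

**Interpolation.** Choose $\Theta_0\in\mathcal T$ with $\|s\Theta_0\|_\infty\le(1+\varepsilon)\mu$. By Lemma 2(i), choose $\Pi$ vanishing at all unstable poles and zeros such that $F_1:=s(1-\Pi)$ satisfies $\|F_1\|_\infty\le3\Lambda$. Let
$$g=\frac{s\Theta_0}{2\alpha-F_1},\qquad Y=\frac{1+g}{1-g}-\frac{F_1}\kappa,\qquad Z=\frac1{s/\kappa+Y},\qquad F_*=\alpha(1-Z).$$
If $\mu\ge3\Lambda/\varepsilon$, then $\|g\|_\infty\le1-\varepsilon$. So $Y$ is stable and
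$$\operatorname{Re}Y\ge\varepsilon/4,\qquad|Y|\le3/\varepsilon\qquad\text{on }\overline{\mathbb C}_+. \tag{15}$$
Consequently $Z$ is stable and strictly proper. Direct substitution gives
$$\frac1Z=1+sU,\qquad U:=\frac{2\Theta_0}{2\alpha-F_1-s\Theta_0}+\frac\Pi\kappa,\qquad\Theta_*:=\frac{F_*}s=\alpha ZU.$$
The function $U$ is stable and vanishes at the unstable zeros. At each unstable pole, up to its multiplicity, $\Theta_0$, $\Pi$, and $F_1$ agree with $1$, $0$, and $s$. There $U$ agrees with $1/(\alpha-s)$ and $Z$ with $(\alpha-s)/\alpha$, so $\Theta_*$ agrees with $1$. Hence $\Theta_*\in\mathcal T$.

**Estimate on one interval.** Let $\eta=\Delta(F_*\eta+d)$ for a sequence whose intervals are at most $T$. Put $q=Z\eta$ and $\zeta=Yq$. Between transmissions,
$$\dot\eta=\alpha(\eta-q)+d,\qquad\dot q=\kappa(\eta-\zeta).$$
Consider one interval, in local time $t\in[0,h]$, so that $\eta(0)=0$. Define
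$$q_0=q(0),\qquad\bar q=\max_{[0,h]}|q-q_0|,\qquad\eta_d(t)=\int_0^te^{\alpha(t-\tau)}d(\tau)\,d\tau,$$
$$m=\int_0^h(e^{\alpha t}-1)\,dt,\qquad D=\int_0^h(|\zeta|+|\eta_d|)\,dt.$$
The choice of $T$ gives $\kappa m\le1/10$. Variation of constants gives
$$\big|\eta(t)-\eta_d(t)+q_0(e^{\alpha t}-1)\big|\le\bar q\,(e^{\alpha t}-1). \tag{16}$$
Integrating the equation for $q$ yields $\bar q\le\kappa m(|q_0|+\bar q)+\kappa D$, and so $\bar q\le(|q_0|+10\kappa D)/9$. Using (16) once more,
$$\begin{aligned}\int_0^hq(\eta-\eta_d)\,dt&\le m\big(-q_0^2+2|q_0|\bar q+\bar q^2\big)\le m\big(-\tfrac12q_0^2+3\bar q^2\big)\\&\le8m\kappa^2D^2\le2\kappa T\int_0^h(\zeta^2+\eta_d^2)\,dt.\end{aligned}\tag{17}$$

**Summation.** Take norms on $[0,t_k]$. Since $q$ is continuous and starts at zero, (15) gives
$$\int_0^{t_k}q\eta\,dt=\frac{q(t_k)^2}{2\kappa}+\int_0^{t_k}q\zeta\,dt\ge\frac\varepsilon4\|q\|_2^2.$$
Summing (17) over the intervals, we obtain
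$$\frac\varepsilon4\|q\|_2^2\le2\kappa T\Big(\frac9{\varepsilon^2}\|q\|_2^2+\|\eta_d\|_2^2\Big)+\|q\|_2\|\eta_d\|_2.$$
Now $\kappa T\to0$ as $\mu/\Lambda\to\infty$. Once $\kappa T\le\varepsilon^3/144$, this bounds $\|q\|_2$ by a multiple of $\|\eta_d\|_2$. Moreover,
$$\|\eta_d\|_2\le Te^{\alpha T}\|d\|_2,\qquad\|\eta\|_2\le Te^{\alpha T}(\alpha\|q\|_2+\|d\|_2).$$
Hence $\|\eta\|_2\le\Gamma\|d\|_2$, with $\Gamma$ independent of $k$ and of the sequence.

**Roll-off.** Let $n$ be the number of unstable poles and zeros. For small $\sigma>0$, set
$$\Theta_\sigma=\frac{\Theta_*}{(1+\sigma s)^r}+\frac{\psi_\sigma(s)}{(s+1)^{n+r}},\qquad F_\sigma=s\Theta_\sigma.$$
Here $\psi_\sigma$ is the real polynomial of degree less than $n$ for which $\Theta_\sigma\in\mathcal T$. Its coefficients are $O(\sigma)$.

Let $\eta=\Delta\varphi$, extended by zero to negative times, and let $\tau>0$. If $t$ and $t-\tau$ lie in the same transmission interval, then $|\eta(t)-\eta(t-\tau)|\le\int_{t-\tau}^t|\varphi|$. Otherwise, $t$ is within $\tau$ of the start of its interval, and $t-\tau$ is negative or within $\tau$ of the end of its interval. On each interval, $|\eta|^2$ is at most $T$ times the integral of $\varphi^2$ over that interval. Therefore
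$$\|\eta-\eta(\cdot-\tau)\|_2\le(\tau+2\sqrt{\tau T})\|\varphi\|_2.$$
The filter $(1+\sigma s)^{-r}$ is convolution with a probability density of mean $r\sigma$. It follows that $(F_\sigma-F_*)\Delta$ has $\mathcal L_2$ gain $O(\sqrt\sigma)$, uniformly over the sequences.

If $\eta=\Delta\varphi$ with $\varphi=F_\sigma\eta+d$, the bound already proved for $F_*$ gives
$$\|\eta\|_2\le\Gamma\big(\|d\|_2+O(\sqrt\sigma)\|\varphi\|_2\big).$$
Since $\|F_\sigma\|_\infty$ stays bounded, the loop with $F_\sigma$ has a uniform $\mathcal L_2$ bound for small $\sigma$.

**Realization.** Let $K=-\Theta_\sigma/((1-\Theta_\sigma)P)$. This function is proper because $\Theta_\sigma$ has relative degree at least $r$. We have $S=1-\Theta_\sigma$, and $PS$ and $KS$ are stable because $\Theta_\sigma\in\mathcal T$. A minimal realization of $K$ therefore makes $\mathbb A$ Hurwitz. With a ZOH, (7) gives $F=F_\sigma$, and Lemma 3 concludes the proof. ∎

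### C. The Role of the Minimum Interval

The upper bound in (5) needs a single design for all $T_1$. The next result, proved in Appendix C, shows that this assumption cannot be dropped.

**Proposition 3.** *Suppose that the origin is not a zero of the plant, and fix $0<T_1\le T_2<\pi/(4\Lambda_p)$. Then some ZOH design with $A_c$ Hurwitz makes the loop GES for the sequences (2).*

The controller hides a correction of the zeros in the first $T_1$ time units after each transmission, where no measurement can see it. If $\mu\ge C_\varepsilon\Lambda$ and $T_2$ exceeds the right side of (5), that controller must fail for some smaller $T_1$.

## V. Examples

Suppose that the plant has exactly one unstable zero $z>0$. Let $\Pi$ be the Blaschke product of its poles in $\mathbb C_+$, and let $F_1=s(1-\Pi)$. For $\Theta\in\mathcal T$, the function $s\Theta-F_1$ is divisible by $\Pi$ and equals $-F_1(z)$ at $z$. Conversely, $F_1-F_1(z)\Pi/\Pi(z)$ satisfies the hypotheses of Lemma 2(ii). Together these give
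$$\Big|\mu-\frac z{|\Pi(z)|}\Big|\le3\Lambda.$$

**Example 1.** Let $P(s)=(s-2)/(s-1)^n$ with $n\ge2$. Then $\mu=2\cdot3^n+O(n)$ and $\Lambda=n+2$. As $n\to\infty$, Theorem 1 gives
$$(1-o(1))\frac{n\ln3}{3^n}\le T_{\rm zoh}\le T_{\rm unc}\le(2+o(1))\frac{n\ln3}{3^n},\qquad T_{\rm co}\ge\frac\pi{4n}.$$
The coupling enlarges the MATI by a factor exponential in the order, although no pole is close to the zero.

**Example 2.** Consider an inverted pendulum on a cart, with only the cart position measured [20]. Up to a constant factor,
$$P(s)=\frac{s^2-z^2}{s^2(s^2-p^2)},\qquad p=z\sqrt{1+\rho},$$
where $\rho$ is the ratio of the pendulum mass to the cart mass. As $\rho\to0$ we have $\mu\sim4z/\rho$, so
$$\big(\tfrac12-o(1)\big)\rho\ln\tfrac1\rho\le zT_{\rm zoh}\le zT_{\rm unc}\le(1+o(1))\,\rho\ln\tfrac1\rho.$$
With $E=0$, the conditions of [1] certify only $zT_2=O(\rho)$. With $E$ free they certify $T_2=1/(9p)$, and $T_{\rm co}\ge\pi/(4p)$.

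## VI. Conclusion

For unstable SISO plants with $\mu/\Lambda$ large, and designs independent of the minimum interval, we bounded what can be achieved without the coupling term of [1]. The small-gain bound and the conditions of [1] can be improved by a logarithmic factor and no more. The improvement requires a fast unstable pole. The coupling removes the limitation caused by the zeros, and no choice of holder pole or controller order can replace it.

Three questions remain open. We have not closed the gap between the constants $2$ and $4$ in (5). Our ZOH construction addresses stability only, and we make no claim about its disturbance attenuation. Finally, inequality (8) uses a scalar output, so several outputs will need a different argument.

## Appendix

### A. Technical Results

**Lemma 2.** *(i) Let $s_1,\dots,s_n$ be a self-conjugate list in $\overline{\mathbb C}_+$, and let $\epsilon>0$. There is a stable real rational $\Pi$ whose zeros are exactly the $s_i$, with $\Pi(\infty)=1$, $\|\Pi\|_\infty\le1$, and $\|s(1-\Pi)\|_\infty\le2\sum_i|s_i|+\epsilon$.*

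*(ii) Let $\tilde F$ be bounded and analytic on $\mathbb C_+$. If $\tilde F-s$ vanishes at the plant poles in $\mathbb C_+$ and $\tilde F$ vanishes at the plant zeros in $\mathbb C_+$, then $\mu\le\|\tilde F\|_\infty+\Lambda$.*

*Proof.* (i) Take the product of the factors $(s-s_i)/(s+\bar s_i)$ for $\operatorname{Re}s_i>0$ and $(s-s_i)/(s-s_i+\sigma)$ for $\operatorname{Re}s_i=0$, with $\sigma>0$ small. Each factor has modulus at most one, so $|1-\Pi|$ is at most the sum of the distances of the factors from one. For $\lambda\in\mathbb C_+$ we have $\|s/(s+\lambda)\|_\infty=|\lambda|/\operatorname{Re}\lambda$. Hence the two kinds of factor contribute at most $2|s_i|$ and $|s_i|+\sigma$, respectively.

(ii) By the Nevanlinna–Pick theorem with multiplicities, a solvable finite interpolation problem has a stable rational solution of no larger norm. After symmetrizing, we may take $\tilde F$ stable and real rational. Let $\Pi_p$ and $\Pi_z$ be the products of the second kind of factor over the imaginary-axis poles and zeros. Set
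$$\Theta=\Pi_z\Big(1-\Pi_p\Big(1-\frac{\tilde F}{s+\sigma}\Big)\Big).$$
This function is stable and strictly proper, and $\|s\Theta\|_\infty\le\|\tilde F\|_\infty+\Lambda+O(\sigma)$. It meets the conditions defining $\mathcal T$ exactly at the imaginary-axis zeros, and up to $O(\sigma)$ at the other points. Let $n$ be the number of conditions. Adding $\psi(s)/(s+1)^n$, with $\deg\psi<n$ and coefficients $O(\sigma)$, makes all of them exact. Now let $\sigma\to0$. ∎

**Lemma 3.** *Let $\mathbb A$ be Hurwitz. Suppose there is $\Gamma$ such that, for every sequence $t_k\to\infty$ with intervals at most $T_2$, every $k$, and every $d$, the solution of $\eta=\Delta(F\eta+d)$ satisfies $\|\eta\|_2\le\Gamma\|d\|_2$ on $[0,t_k]$. Then the design is $T_2$-admissible. Such a $\Gamma$ exists if $T_2\|F\|_\infty<\pi/2$.*

*Proof.* Starting from a transmission, the loop obeys this equation with $d=\mathbb Je^{\mathbb At}\bar x(0)$. Resets do not increase $|x|$, and a transmission occurs within time $T_2$ of any instant. Hence $V(t):=\int_t^\infty|x|^2\le C|x(t)|^2$, with $C$ independent of $t$ and of the sequence. Then $\dot V\le-V/C$. Since $|x|$ grows at most at a fixed exponential rate, $|x(t+1)|^2$ is bounded by a multiple of $V(t)$, which gives exponential decay. For the last claim, Wirtinger's inequality shows that $\Delta$ has gain at most $2T_2/\pi$, as in [4]. ∎

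### B. Proof of Theorem 2

Write $T=T_2$ and $b=a+4/T$. We prove (11) with $4(1+\varepsilon)^3$ in place of $4+\varepsilon$, which is enough because $\varepsilon$ is arbitrary.

**The omitted curve.** Let $\nu\ge(1+\varepsilon)b$ and $\theta=\nu T$. By Lemma 1(i), $e^{-j\nu T}|G(t)|\le6e^{-j\theta\varepsilon/(1+\varepsilon)}$ for $t\le jT$. Estimating (9) and its derivative term by term gives, on $\mathbb C_+$,
$$|\varrho_\nu|+|\nu\,\partial_\nu\varrho_\nu|\le12\sum_{j\ge1}(1+j\theta)^2e^{-j\theta\varepsilon/(1+\varepsilon)}.$$
The right side tends to zero as $\theta\to\infty$. Define
$$\omega_\nu(s):=\frac{\nu}{(1-e^{-\nu T})(1+\varrho_\nu(s))},\qquad\nu_0:=\max\{(1+\varepsilon)b,\ C_\varepsilon/T\}.$$
If $C_\varepsilon$ is large enough, then for all $\nu\ge\nu_0$ the function $\omega_\nu$ is analytic on $\mathbb C_+$ and
$$|\omega_\nu/\nu-1|\le\varepsilon/4,\qquad|\partial_\nu\omega_\nu-1|\le\varepsilon/4. \tag{18}$$
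By Proposition 1, $W+\omega_\nu$ does not vanish. Put $\omega=\omega_{\nu_0}$, and note that $\operatorname{Re}\omega\ge b>a\ge H$.

**A bound on the argument.** The set $\mathbb C_+\times[\nu_0,\infty)$ is simply connected. Hence $W(s)+\omega_\nu(s)$ has a continuous logarithm on it, which we normalize to be principal for large $\nu$.

Fix $s$ and let $\phi=\arcsin(\varepsilon/4)$, so that $\phi\le\pi\varepsilon/8$. By (18), the tangent of the curve $\nu\mapsto W(s)+\omega_\nu(s)$ stays within angle $\phi$ of the positive real direction. If the curve starts in $\overline{\mathbb C}_+$, its argument is principal throughout. Otherwise it crosses the imaginary axis exactly once, at a nonzero point. Its earlier part lies in the sector with vertex at that point and half-angle $\phi$ about the negative real direction. In both cases, the argument has modulus less than $\pi+\phi$.

Thus $\ell:=\log(W+\omega)-\operatorname{Log}\omega$ is analytic on $\mathbb C_+$, and $|\operatorname{Im}\ell|<\pi(1+\varepsilon/4)$. With $\beta=1/(2(1+\varepsilon/4))$, the function
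$$f:=\tanh(\beta\ell/2)$$
is analytic and satisfies $|f|<1$ on $\mathbb C_+$.

**A new sensitivity function.** For $x\notin(-\infty,-1]$, let $\Phi(x)=\tanh\big(\tfrac\beta2\operatorname{Log}(1+x)\big)$. We can write $\Phi(x)=x\Phi_1(x)$ with $\Phi_1$ analytic and nonvanishing. The function $\coth u-1/u$ is bounded on $|\operatorname{Im}u|\le\pi/4$, and $1/\operatorname{Log}(1+x)-1/x$ is bounded on the slit plane. So, for an absolute constant $C_0$,
$$\frac1{|\Phi(x)|}\le\frac2{\beta|x|}+C_0. \tag{19}$$
Since $s-H+\omega$ and $\omega$ have positive real parts, $\Phi((s-H)/\omega)$ is analytic on $\mathbb C_+$. It can vanish only at $s=H$. Define
$$\tilde S:=\frac{f}{\Phi((s-H)/\omega)}.$$
Wherever $\operatorname{Re}(W+\omega)>0$, the logarithm is principal and $f=\Phi(W/\omega)$. By (7), at such points
$$\tilde S=S\,\frac{\Phi_1\big((s-H)S/\omega\big)}{\Phi_1\big((s-H)/\omega\big)}.$$
This formula is valid near the plant poles in $\mathbb C_+$, and near $H$ if $H>0$, because $W=0$ at those points. It is also valid near the plant zeros in $\mathbb C_+$, where $W=s-H$. Hence $\tilde S$ is analytic on $\mathbb C_+$, $\tilde S$ vanishes at those poles, and $1-\tilde S$ vanishes at those zeros.

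If $H\le0$, then $|s-H|\ge|s|$. If $H>0$, then $f(H)=0$, and the Schwarz–Pick lemma gives $|f(s)|\le|s-H|/|s+H|$. In both cases $|f(s)|/|s-H|\le1/|s|$. By (18) and (19),
$$|\tilde S(s)|\le C_0+\frac{4(1+\varepsilon)\nu_0}{|s|}\qquad\text{on }\mathbb C_+. \tag{20}$$

**Conclusion.** By Lemma 2(i), choose $\Pi$ vanishing at the unstable poles with $\|s(1-\Pi)\|_\infty\le3\Lambda$. Let $k=3\Lambda/\varepsilon$ and
$$Q=1-\frac{s\Pi}{s+k}=\frac{k+s(1-\Pi)}{s+k}.$$
Then $1-Q$ vanishes at the unstable poles, $\|Q\|_\infty\le1+\varepsilon$, and $\|sQ\|_\infty\le k+3\Lambda$. The function $\tilde F=s(1-\tilde S)Q$ satisfies the hypotheses of Lemma 2(ii). By (20),
$$\mu\le4(1+\varepsilon)^2\nu_0+(1+C_0)(k+3\Lambda)+\Lambda.$$
Since $\nu_0\le(1+\varepsilon)a+C_\varepsilon/T$ for a suitable $C_\varepsilon$, the result follows. ∎

### C. Proof of Proposition 3

Let $G_0$ be the function $G$ of the design (14), chosen to be $T_2$-admissible. Its Laplace transform is $1/(s\Pi)$. We seek $G=G_0+\Gamma_k$, where $\Gamma_k$ is $e^{-kt}$ times a polynomial, such that

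- $G(t)=1+O(t^r)$ as $t\to0$;
- $1-s\hat G$ vanishes at the unstable zeros, where $\hat G$ is the Laplace transform of $G$.

To meet the first requirement, take $e^{-kt}$ times the Taylor polynomial of degree $r-1$ of $e^{kt}(1-G_0(t))$. To meet the second, add the impulse response of $\psi_k(s)/(s+k)^{n+r}$, where $n$ is the number of unstable zeros and $\deg\psi_k<n$. This is possible because none of those zeros is the origin or a pole, and it does not disturb the first requirement. All coefficients grow at most polynomially in $k$. Hence
$$\epsilon_k:=\sum_{j\ge1}\ \sup_{t\ge jT_1}|\Gamma_k(t)|\to0\qquad\text{as }k\to\infty.$$

The function $K=(1-s\hat G)/P$ is proper and stable. By (7), a minimal realization of $K$ with a ZOH produces the function $G$. The eigenvalues of the resulting $\mathcal A$ in $\overline{\mathbb C}_+$ are the origin and the unstable plant poles. All of them appear as poles of $\hat G$, with full multiplicity.

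The loop has the form $\dot x=\mathcal Ax$, $x^+=x-\mathsf b\mathsf cx$, with $\mathsf ce^{\mathcal At}\mathsf b=G(t)$. The Kalman decomposition of $(\mathcal A,\mathsf b,\mathsf c)$ makes both the flow and the jump block triangular, and the jump is the identity on the hidden blocks. These blocks are Hurwitz by the previous paragraph. It is therefore enough to prove GES for any one realization of $G$. We take the parallel connection of the loop (14) with a stable realization of $\Gamma_k$.

Let $e_j$ be the total output just before the $j$th jump, and let $d_j$ be the part contributed by $\Gamma_k$. The first subsystem is the GES loop (14), with $d_j$ added to its output at jumps. Its $\ell_2$ gain from $(d_j)$ to $(e_j)$ is finite and independent of $k$. Apart from a decaying free response,
$$d_j=-\sum_{i<j}\Gamma_k(t_j-t_i)\,e_i,$$
and this map has $\ell_2$ gain at most $\epsilon_k$. For large $k$, the small-gain theorem bounds $\sum_je_j^2$, and hence $\int_0^\infty|x|^2$, by a multiple of $|x(0)|^2$, uniformly over the sequences (2). Exponential stability follows as in the proof of Lemma 3. ∎
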